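# UNDECIDABILITY OF A SHORTFALL RISK BOUND FOR ALL MATURITIES IN A FINITE MARKOV MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a given rational capital keeps the minimal expected shortfall of a call option within a given positive rational bound for every maturity. We construct one frictionless market in which no algorithm answers this question, with or without the nonnegativity condition on the final wealth. Its stock price is a time-homogeneous Markov martingale with finitely many rational values and at most three possible moves from each. For markets with at most two possible moves, the unconstrained question is decidable.

2020 *Mathematics Subject Classification:* Primary 91G20; Secondary 03D35, 90C39.

*Key words and phrases:* shortfall risk minimization, incomplete market, comonotone sum, halting problem.

**1. Introduction.** A seller of a contingent claim who cannot afford super-hedging may instead minimize the expected shortfall. With nonnegative final wealth, this problem was treated in [7] in continuous time and in [14] in discrete time. Without that condition, Kociński [11] expressed the minimal risk in a finite market as a maximum over martingale measures. In the binomial model his theorem gives a closed formula in which the maturity is a parameter (see also [6], [16]). For a trinomial model, explicit solutions are known under technical assumptions [17].

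For one maturity the problem is a finite linear program. A closed formula does more, because it deals with all maturities at once. This suggests a minimal test of whether the binomial solution has a counterpart in incomplete markets. Given a finite Markov market, a call option, a capital and a bound, can one decide whether the minimal risk stays within the bound for every maturity?

We show that one cannot, even in a single fixed market with one stock and at most three possible moves from each price. In that market the risk increases with the maturity to a limit which is at least $\frac12(1-x)^2$ for every capital $x\in[0,1]$. The set of rational $x$ for which equality holds is undecidable. The same is true of exact questions about the limits of the optimal initial position and of the dual variable of [11]. The market is large and specially constructed, and the result concerns exact comparison: the limit can be approximated to any accuracy. We make no claim about i.i.d. returns.

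Earlier hardness results for a given horizon include #P-hardness of scalar convex dynamic programs [8], which admit efficient approximation under suitable conditions [9], and PSPACE-hardness of stochastic programs with decision-dependent distributions [4]. For an unbounded horizon, partially observed control is undecidable [12]. For fully observed Markov decision processes with accumulated weights, threshold problems such as that for conditional value-at-risk are at least as hard as the positivity problem for linear recurrences [15], whose decidability is open. Our problem is fully observed and convex, and wealth is its only continuous state variable. We know of no earlier undecidability result for a problem of this kind.

The proof uses the decomposition of stop-loss transforms of comonotone sums [2], the contraction argument for self-similar measures [10] and Moreau's decomposition [13]. Computations have been encoded before in self-affine sets [3] and in words that generate themselves [5]. Here the computation is carried by the point where a monotone curve meets a line, and Moreau's identity makes the risk rational unless the computation halts.

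Section 2 describes the model. In Section 3 we construct markets with prescribed risk functions, encode a computation in such a function, prove the main theorem, and finally treat the binomial case.

**2. The model.** A *Markov market* consists of a finite set $I$ of positive rational prices, a stochastic matrix $p$ on $I$ with rational entries, and an initial price $S_0\in I$. Under $P$, the stock price $S$ is the Markov chain with transition matrix $p$. The interest rate is $0$.

We call $s'$ a *successor* of $s$ if $p(s,s')>0$. A price is *absorbing* if it is its own only successor. To exclude arbitrage we require every other price to have both a higher and a lower successor. This is automatic if $S$ is a martingale.

Fix a rational strike $K>0$. For a maturity $T$, let $\Omega$ be the finite set of price paths of length $T$ with positive probability, with its natural filtration. Let $H_T=(S_T-K)^+$, and let $V_T^*$ be the super-replication cost of $H_T$. An adapted strategy $\beta$ and a capital $x$ produce the final wealth
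$$V_T(x,\beta)=x+\sum_{t=0}^{T-1}\beta_t(S_{t+1}-S_t).$$
The minimal shortfall risk is
$$R_T(x)=\min_\beta E^P\big((H_T-V_T(x,\beta))^+\big).$$
For $x\ge0$, let $R_T^+(x)$ be the minimum under the additional condition $V_T(x,\beta)\ge0$. For rational $x$ both numbers are rational and can be computed by linear programming.

Write $R_T(s,x)$ for the risk when the initial price is $s$. Dynamic programming gives $R_0(s,x)=((s-K)^+-x)^+$ and
$$R_{T+1}(s,x)=\min_{b\in\mathbb R}\sum_{s'}p(s,s')\,R_T\big(s',x+b(s'-s)\big).\tag{2.1}$$
By Theorem 3.13 and Remark 3.15 of [11],
$$R_T(x)=\max_Q\,y_Q\big(E^Q(H_T)-x\big)^+,\qquad y_Q=\|dQ/dP\|_\infty^{-1},\tag{2.2}$$
where $Q$ runs over the martingale measures on $\Omega$.

LEMMA 2.1. *If $S$ is a $P$-martingale, then $R_T(x)$ is nondecreasing in $T$, and its limit $R_\infty(x)$ satisfies*
$$0\le R_\infty(x)-R_T(x)\le(\max I)\,P(S_T\text{ is not absorbing})\to0 .$$

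*Proof.* Jensen's inequality gives $R_1(s,x)\ge R_0(s,x)$, and recursion (2.1) preserves inequalities. For a maturity greater than $T$, one may follow an optimal strategy for $T$ and then stop trading. This leaves the shortfall unchanged if $S_T$ is absorbing, and increases it by at most $\max I$ otherwise. Finally, a martingale with finitely many values is eventually constant, so the chain is almost surely absorbed. ∎

**3. Shortfall risk for all maturities**

**3.1. Markets generated by circuits.** By a *law* we mean a probability measure on $[0,1]$. Let $B_\mu$ be the left-continuous quantile function of a law $\mu$, defined on $(0,1)$. For $x\in\mathbb R$ put
$$\pi_\mu(x)=\int_0^1(B_\mu(t)-x)^+\,dt=\max_{0\le u\le1}\int_u^1(B_\mu(t)-x)\,dt.\tag{3.1}$$
For the uniform law $U$ we have $\pi_U(x)=\frac12(1-x)^2$ on $[0,1]$.

We use two operations on laws. The *mixture* is $\mu\sqcup\nu=\frac12(\mu+\nu)$. For $0<\lambda<1$, the *average* $\mu\oplus_\lambda\nu$ is the law with quantile function $\lambda B_\mu+(1-\lambda)B_\nu$. We abbreviate $\oplus_{1/2}$ to $\oplus$. The following fact is classical (cf. [2]).

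LEMMA 3.1. *We have*
$$\pi_{\mu\oplus_\lambda\nu}(x)=\min\{\lambda\pi_\mu(x')+(1-\lambda)\pi_\nu(x''):\lambda x'+(1-\lambda)x''=x\}.$$
*If $x\ge0$, the minimum is attained with $x',x''\ge0$.*

*Proof.* By convexity of the positive part, the left side is at most the expression being minimized. Equality holds if $B_\mu(t)-x'$ and $B_\nu(t)-x''$ never have opposite signs.

The points $(B_\mu(t),B_\nu(t))$ lie on a continuous curve which is nondecreasing in both coordinates, passes through the origin and is unbounded in both directions. Choose $(x',x'')$ on this curve with $\lambda x'+(1-\lambda)x''=x$. It is comparable, in the coordinatewise order, with every point of the curve, including the origin. Both assertions follow. ∎

A *circuit* is a finite directed graph with nodes of three kinds, each carrying an equation for an unknown law $\mu_i$:

- a *constant* node has no successors and carries $\mu_i=\delta_{c_i}$, with rational $c_i\in[0,1]$;
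- a *mixing* node has successors $i',i''$, possibly equal, and carries $\mu_i=\mu_{i'}\sqcup\mu_{i''}$;
- an *averaging* node has successors $i',i''$ and a rational weight $\lambda$, and carries $\mu_i=\mu_{i'}\oplus_\lambda\mu_{i''}$.

An averaging node with a constant successor is called *damping*. A circuit is *damped* if every directed cycle contains a damping node.

LEMMA 3.2. (i) *A damped circuit admits rational numbers $g_i\ge0$, equal to zero at constant nodes, such that*
$$g_i\ge1+\max(g_{i'},g_{i''})\quad\text{and}\quad g_i\ge1+\lambda g_{i'}+(1-\lambda)g_{i''}\tag{3.2}$$
*at mixing and at averaging nodes, respectively.*

(ii) *A circuit admitting such numbers has exactly one solution. Iterating its equations from any family of laws with the correct values at constant nodes gives quantile functions converging uniformly to those of the solution.*

*Proof.* (i) Let $N$ be the number of nodes, and let a rational $\bar\lambda\in(0,1)$ bound all the weights $\lambda$ and $1-\lambda$. Let $r_i\le N$ be the greatest number of steps that a directed path from $i$ can take to first reach a damping or constant node. At nonconstant nodes put $g_i=C+r_i$, where $C=1+\bar\lambda(C+N)$. At damping nodes (3.2) follows from the choice of $C$. At the other nonconstant nodes it follows from $r_i\ge1+\max(r_{i'},r_{i''})$.

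(ii) The space of laws is complete in the metric $d(\mu,\nu)=\sup|B_\mu-B_\nu|$. The inequality $d(\mu,\nu)\le r$ means that $F_\mu(y-r)\le F_\nu(y)\le F_\mu(y+r)$ for all $y$, where $F$ denotes the distribution function. Hence the distance between two mixtures is at most the larger of the distances between their components. For averages it is at most the weighted mean of these distances.

By (3.2), one iteration is therefore a contraction, with constant $1-1/\max_i g_i$, in the metric $\max_i d(\mu_i,\nu_i)/g_i$, where the maximum is over nonconstant nodes. ∎

PROPOSITION 3.3. *Let $(\mu_i)$ solve a damped circuit, and let $o$ be an averaging node with weight $1/2$ and successors $o',o''$. There are a Markov market and a strike such that $S$ is a $P$-martingale, every price has at most three successors, and:*

(i) *$R_\infty=\pi_{\mu_o}$ and $V_T^*\to\max\operatorname{supp}\mu_o$;*

(ii) *$R_T^+(x)=R_T(x)$ for all $T$ and all $x\ge0$;*

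(iii) *for some $\gamma\ne0$ and all $x,b\in\mathbb R$, the least expected shortfall among strategies with $\beta_0=b$ converges, as $T\to\infty$, to*
$$\tfrac12\pi_{\mu_{o'}}(x+e)+\tfrac12\pi_{\mu_{o''}}(x-e),\qquad e=\gamma(b-x/2).$$

*Proof.* We first give each node a *level*. Identify constant nodes with equal values. Put $z_i=1-c_i/2$ at constant nodes and $z_i=1+g_i$ elsewhere. Then $z_i>\max(z_{i'},z_{i''})$ at mixing nodes and $z_i>\lambda z_{i'}+(1-\lambda)z_{i''}$ at averaging nodes. After a small change at nonconstant nodes, the levels are distinct rationals and these inequalities still hold.

On each of the two edges leaving an averaging node $i$, insert a new mixing node, both of whose successors are the old endpoint. Give the new nodes rational levels $z'>z_{i'}$ and $z''>z_{i''}$ with $\lambda z'+(1-\lambda)z''=z_i$. The admissible pairs fill an open segment along which both coordinates vary, so all levels can be kept distinct.

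The insertion does not change the solution. Lemma 3.2(ii) still applies: use $2g_i$ at old nodes and $2g_j+1$ at a new node leading to $j$. From now on we work with the enlarged circuit, in which
$$z_i>\max(z_{i'},z_{i''})\ \text{ at mixing nodes},\qquad z_i=\lambda z_{i'}+(1-\lambda)z_{i''}\ \text{ at averaging nodes}.$$

Put $w_i=z_o/z_i$ and represent node $i$ by the price $1+2w_i$. Add the absorbing price $1$. Let $S_0=1+2w_o=3$ and $K=1+2z_o$. The transitions are as follows.

- Constant nodes are absorbing.
- An averaging node $i$ moves to $i'$ and $i''$ with probabilities $\lambda w_i/w_{i'}$ and $(1-\lambda)w_i/w_{i''}$. These sum to $1$.
- A mixing node $i$ moves to $i'$ and $i''$ with probabilities $w_i/(2w_{i'})$ and $w_i/(2w_{i''})$, which are added if $i'=i''$. It moves to the price $1$ with the remaining probability, which is positive.

In each case the price is a martingale.

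Let $\mu_{i,T}$ be the iterates started from the point masses at $2(1-z_i)^+\in[0,1]$, and let $\pi_{i,T}$ be their transforms (3.1). We claim that
$$R_T(1+2w_i,x)=w_i\,\pi_{i,T}(x/w_i).\tag{3.3}$$
For $T=0$, and for all $T$ at constant nodes, this follows from $(1+2w_i-K)^+=2w_i(1-z_i)^+$. Note also that $R_T(1,x)=(-x)^+$. Assume (3.3) for $T$ and apply (2.1).

At an averaging node the two successors have different prices. So the attainable pairs of next wealths $(w_{i'}x',w_{i''}x'')$ are exactly those with $\lambda x'+(1-\lambda)x''=x/w_i$. The sum in (2.1) equals
$$w_i\big(\lambda\pi_{i',T}(x')+(1-\lambda)\pi_{i'',T}(x'')\big),\tag{3.4}$$
and Lemma 3.1 gives (3.3) for $T+1$.

At a mixing node, let $X_0$ be the wealth after a fall to the price $1$. For $j=i',i''$, let $X_j$ be the wealth at $j$ and put $q_j=w_i/w_j$. Then $q_jX_j+(1-q_j)X_0=x$, and the sum in (2.1) satisfies
$$\frac12\sum_{j=i',i''}\Big(\int(w_iy-q_jX_j)^+\,\mu_{j,T}(dy)+(1-q_j)(-X_0)^+\Big)\ \ge\ \frac12\sum_{j=i',i''}\int(w_iy-x)^+\,\mu_{j,T}(dy).$$
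Equality holds for $b=x/(2w_i)$, which gives $X_0=0$ and $X_j=x/q_j$. This proves (3.3).

In both cases a minimizer keeps a nonnegative wealth nonnegative, which gives (ii). Since $w_o=1$, we have $R_T=\pi_{o,T}$ and $V_T^*=\max\operatorname{supp}\mu_{o,T}$, so (i) follows from Lemma 3.2. At the node $o$, the position $b$ gives $x'=x+e$ and $x''=x-e$ with $e=(2b-x)(1-1/w_{o'})$, and $w_{o'}\neq1$. Thus (iii) follows from (3.4). ∎

**3.2. Encoding a computation.** We say that $(u,y)\in[0,1]^2$ *lies on the graph* of a nondecreasing function $B:(0,1)\to[0,1]$ if $B\le y$ on $(0,u)$ and $B\ge y$ on $(u,1)$. These points form a continuous curve from $(0,0)$ to $(1,1)$. Hence for every $x\in[0,1]$ one of them satisfies $u+y=2x$.

For a law $\mu$ with distribution function $F$, let $\mu^\top$ be the image of $U$ under $F$. Its quantile function equals $F$ almost everywhere. Moreau's decomposition [13] amounts here to the identity $(\mu\oplus U)\sqcup(\mu^\top\oplus U)=U$. We need a perturbed version.

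LEMMA 3.4. *Let $\mu,\tilde\mu$ be laws with quantile functions $B,\tilde B$, and put*
$$\rho=(\tilde\mu\oplus U)\sqcup(\mu^\top\oplus U),\qquad D(u)=\int_u^1(\tilde B-B)\,dt .$$
*Then $\pi_\rho$ is differentiable. If $(u,y)$ lies on the graph of $B$ and $u+y=2x$, then*
$$\pi_\rho(x)\ge\tfrac12(1-x)^2+\tfrac14D(u).\tag{3.5}$$
*If $(u,y)$ also lies on the graph of $\tilde B$, then (3.5) is an equality and $\pi_\rho'(x)=x-1$. Otherwise $\pi_\rho'(x)\ne x-1$.*

*Proof.* The point $(y,u)$ lies on the graph of $F$, and
$$\int_y^1F\,dt=\int_0^1\big(1-\max(B,y)\big)\,dt=1-uy-\int_u^1B\,dt .$$

The laws $\tilde\mu\oplus U$ and $\mu^\top\oplus U$ have strictly increasing quantile functions, hence no atoms. So their transforms are differentiable. For each of them, the maximum in (3.1) is attained only where the integrand changes sign, and the derivative of the transform equals this maximizer minus $1$.

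For $\mu^\top\oplus U$ the maximizer is $y$. For $\tilde\mu\oplus U$ call it $\tilde u$. By monotonicity of $\tilde B$, we have $\tilde u=u$ exactly when $(u,y)$ lies on the graph of $\tilde B$. Thus $\pi_\rho'(x)=\frac12(\tilde u+y)-1$, which proves the assertions about the derivative. Moreover,
$$\begin{aligned}2\pi_\rho(x)&\ge\int_u^1\Big(\frac{\tilde B(t)+t}2-x\Big)dt+\int_y^1\Big(\frac{F(t)+t}2-x\Big)dt\\&=\frac{1-uy+D(u)}2+\frac{2-u^2-y^2}4-x(2-u-y)=(1-x)^2+\frac{D(u)}2,\end{aligned}$$
with equality if $\tilde u=u$. ∎

A *queue automaton* has a finite alphabet $A$ and a finite set of states, including an initial state $\theta_0$ and a different halting state $\dagger$. In a state $\theta\ne\dagger$ it removes the first letter $a$ of its queue, appends a word $W(\theta,a)$, and passes to a state $\tau(\theta,a)$. It *accepts* a nonempty word $v$ if, started in $\theta_0$ with queue $v$, it reaches $\dagger$.

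For every recursively enumerable set $\mathcal L$ there are a queue automaton and a computable sequence of nonempty words $v_n$ such that $v_n$ is accepted exactly when $n\in\mathcal L$. This is standard (cf. [1]). One keeps a configuration of a Turing machine in the queue, followed by a separator. A step of the machine is a local change, so it can be made in one pass through the queue with finite memory.

Fix a queue automaton, and let $m\ge1$ bound the lengths of the words $W(\theta,a)$. Choose $M=2^r$ so large that $A$ can be identified with a subset of $\{2,\dots,M-1\}$. The other digits in base $M$, including $0$ and $1$, are called *blank*. For a blank digit $a$, let $\tau(\theta,a)=\theta$ and let $W(\theta,a)$ be empty. Put $k=r+m$ and $L=M^k$.

For $\theta\ne\dagger$ and a digit $a$, define the *block* $C(\theta,a)$ of $k$ digits. It consists of the $r$ binary digits of $M-1-a$, most significant first, followed by $W(\theta,a)$ and then by zeros. Read in base $M$, the block is an integer which strictly decreases with $a$. Hence
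$$\sigma(\theta,a)=L-1-C(\theta,a)\in\{0,\dots,L-1\}$$
strictly increases with $a$.

Consider the equations
$$\mu_\theta=\frac1M\sum_{a=0}^{M-1}\Big(\mu_{\tau(\theta,a)}\oplus_{1/L}\delta_{\sigma(\theta,a)/(L-1)}\Big),\qquad\theta\ne\dagger.\tag{3.6}$$
Since $M$ is a power of $2$, the sum can be formed by a binary tree of mixing nodes. Let $(\mu_\theta)$ be the solution with $\mu_\dagger=\delta_{1/2}$, and $(\tilde\mu_\theta)$ the solution with $\tilde\mu_\dagger=\delta_0\sqcup\delta_1$. Both circuits are damped, so these solutions exist. Denote their quantile functions by $B_\theta$ and $\tilde B_\theta$.

The $a$th term of (3.6) is carried by the interval $[\sigma(\theta,a)/L,(\sigma(\theta,a)+1)/L]$, and these intervals are in increasing order. Therefore
$$B_\theta\Big(\frac{a+t}M\Big)=\frac{\sigma(\theta,a)+B_{\tau(\theta,a)}(t)}L,\qquad0<t<1,\tag{3.7}$$
and the same holds for $\tilde B_\theta$. Put $D_\theta(u)=\int_u^1(\tilde B_\theta-B_\theta)\,dt$.

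LEMMA 3.5. *All the functions $D_\theta$ are nonnegative. Moreover, for $0\le t\le1$ and $\theta\ne\dagger$,*
$$D_\dagger(t)=\tfrac12\min(t,1-t),\qquad D_\theta\Big(\frac{a+t}M\Big)=\frac{D_{\tau(\theta,a)}(t)}{ML}.\tag{3.8}$$

*Proof.* The first formula is immediate. By (3.7), $D_\theta(0)=(ML)^{-1}\sum_aD_{\tau(\theta,a)}(0)$ for $\theta\neq\dagger$. Since $D_\dagger(0)=0$, we get $\max_\theta|D_\theta(0)|\le L^{-1}\max_\theta|D_\theta(0)|$, so all these numbers vanish. Integrating (3.7) now gives the second formula. If the minimum of $D_\theta(u)$ over $\theta$ and $u$ were negative, (3.8) would produce a smaller value. ∎

LEMMA 3.6. *From a nonempty word $v$ over $A$ one can compute a dyadic rational $x(v)\in(0,1)$ with the following property. There is a point $(u,y)$ on the graph of $B_{\theta_0}$ with $u+y=2x(v)$ such that:*

(i) *if $v$ is not accepted, then $D_{\theta_0}(u)=0$ and $(u,y)$ lies on the graph of $\tilde B_{\theta_0}$;*

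(ii) *if $v$ is accepted, then $D_{\theta_0}(u)>0$ and $(u,y)$ does not lie on the graph of $\tilde B_{\theta_0}$.*

*Proof.* Let $\ell$ be the length of $v$. We define digits $d_1,d_2,\dots$ and states $\theta_j=\tau(\theta_{j-1},d_j)$, stopping if $\dagger$ is reached. Start with
$$d_1\dots d_{k\ell}=0^\ell\,v\,0^{(k-2)\ell},$$
so that $\theta_\ell=\theta_0$. For $j>\ell$, as long as $\theta_{j-1}\ne\dagger$, put
$$d_{k(j-1)+1}\dots d_{kj}=C(\theta_{j-1},d_j).$$
The digit $d_j$ is already defined at this stage, since $j\le k(j-1)$.

For $j\ge\ell$, regard the nonblank digits among $d_{j+1},\dots,d_{kj}$ as a queue. For $j=\ell$ it is $v$. Reading a blank digit changes neither the queue nor the state. Reading a nonblank digit performs one step of the automaton. Every digit is eventually read unless $\dagger$ is reached first. Hence $\dagger$ is reached exactly when $v$ is accepted.

For $j\geq\ell$ put
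$$l_j=\sum_{i\le j}d_iM^{-i},\qquad u_j=\sum_{i\le kj}d_iM^{-i},\qquad y_j=\sum_{i\le j}\sigma(\theta_{i-1},d_i)L^{-i}.$$
Since $C+\sigma=L-1$, the sum $u_j+y_j$ increases by $(L-1)L^{-j}$ when we pass from $j-1$ to $j>\ell$. So the number
$$2x(v):=u_j+y_j+L^{-j}\tag{3.9}$$
does not depend on $j\ge\ell$. Taking $j=\ell$ shows that $x(v)$ is a computable dyadic rational in $(0,1)$.

Iterating (3.7) and (3.8) gives
$$B_{\theta_0}(l_j+M^{-j}t)=y_j+L^{-j}B_{\theta_j}(t),\qquad D_{\theta_0}(l_j+M^{-j}t)=(ML)^{-j}D_{\theta_j}(t).\tag{3.10}$$
The first identity holds for $0<t<1$, and also with $\tilde B$ in place of $B$. The second holds for $0\le t\le1$.

(i) In this case the construction never stops. Put $u=\lim u_j$ and $y=\lim y_j$. Then $u+y=2x(v)$, and $u\in[l_j,l_j+M^{-j}]$ for every $j$. The second identity in (3.10) gives $D_{\theta_0}(u)=0$.

Inside the interval $[l_j,l_j+M^{-j}]$, both $B_{\theta_0}$ and $\tilde B_{\theta_0}$ take values in $[y_j,y_j+L^{-j}]$. The former intervals shrink to $u$ and the latter to $y$. By monotonicity, $(u,y)$ lies on both graphs.

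(ii) Let $\theta_J=\dagger$, and put $u=u_J+\frac12L^{-J}$ and $y=y_J+\frac12L^{-J}$. By (3.9), $u+y=2x(v)$. Write $u=l_J+M^{-J}t$. Then $t\in(0,1)$ is an odd multiple of $\frac12M^{-(k-1)J}$, so $t\ne\frac12$.

By (3.10), $D_{\theta_0}(u)>0$ and $B_{\theta_0}$ equals $y$ near $u$. On the other hand, $\tilde B_{\theta_0}$ is constant near $u$, with value $y_J$ or $y_J+L^{-J}$. ∎

LEMMA 3.7. *The law $\rho=(\tilde\mu_{\theta_0}\oplus U)\sqcup(\mu_{\theta_0}^\top\oplus U)$ is the value of a node of a damped circuit which also has a node with value $U$.*

*Proof.* The laws $\tilde\mu_\theta$ are given by (3.6), and $U=(U\oplus\delta_0)\sqcup(U\oplus\delta_1)$. It remains to treat $\mu_\theta^\top$. We have $\mu_\dagger^\top=\delta_0\sqcup\delta_1$.

Let $F_\theta$ be the distribution function of $\mu_\theta$. For $\theta\ne\dagger$, $c\in\{0,\dots,L-1\}$ and $0<t<1$, equation (3.6) gives
$$F_\theta\Big(\frac{c+t}L\Big)=\begin{cases}\big(a+F_{\tau(\theta,a)}(t)\big)/M&\text{if }c=\sigma(\theta,a),\\ \#\{a:\sigma(\theta,a)<c\}/M&\text{if }c\text{ is not of this form.}\end{cases}$$
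Thus $\mu_\theta^\top$ is the mixture, with equal weights, of $L$ laws. Each of them is either a rational point mass or a law $\mu_{\tau(\theta,a)}^\top\oplus_{1/M}\delta_{a/(M-1)}$. Since $L$ is a power of $2$, these equations form a damped circuit. The three nodes needed to form $\rho$ create no new cycles. ∎

**3.3. Undecidability.** We can now prove the main result.

THEOREM 3.8. *Let $\mathcal L$ be a recursively enumerable set of natural numbers. There are a Markov market, a strike, and a computable sequence of dyadic rationals $x_n\in(0,1)$ with the following properties.*

(i) *The price is a $P$-martingale, every price has at most three successors, and $V_T^*\to1$. For all $x\in[0,1]$ and all $T$,*
$$R_T^+(x)=R_T(x),\qquad R_\infty(x)\ge\tfrac12(1-x)^2 .$$

(ii) *Let $x=x_n$. For each $T$ with $V_T^*>x$, let $\hat\beta^T$ be any optimal strategy and $\hat Q_T$ any maximizer in (2.2). The following conditions are equivalent:*

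- (a) *$n\notin\mathcal L$;*
- (b) *$R_T(x)\le\frac12(1-x)^2$ for every $T$;*
- (c) *$\hat\beta_0^T\to x/2$ as $T\to\infty$;*
- (d) *$y_{\hat Q_T}\to1-x$ as $T\to\infty$.*

*Proof.* Take a queue automaton and words $v_n$ for $\mathcal L$, and put $x_n=x(v_n)$. To the circuit of Lemma 3.7 add a node $o$ with $\mu_o=\rho\oplus U$, and take the market of Proposition 3.3. By Lemma 3.1,
$$R_\infty(x)=\min_eG_x(e),\qquad G_x(e)=\tfrac12\pi_\rho(x+e)+\tfrac12\pi_U(x-e).$$

Lemmas 3.4 and 3.5 give $\pi_\rho\ge\pi_U$ on $[0,1]$. The inequality extends to $\mathbb R$, because both functions have slope $-1$ on $(-\infty,0]$ and vanish on $[1,\infty)$. Therefore
$$G_x(e)\ge\tfrac12\pi_U(x+e)+\tfrac12\pi_U(x-e)\ge\pi_U(x).\tag{3.11}$$
The last inequality is strict if $0<x<1$ and $e\ne0$. In particular $R_\infty>0$ on $[0,1)$, so $\max\operatorname{supp}\mu_o=1$. Together with Proposition 3.3 this proves (i).

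Now let $x=x_n$, and combine Lemmas 3.4 and 3.6 with (3.11).

- If $n\notin\mathcal L$, then $\pi_\rho(x)=\pi_U(x)$. Hence $R_\infty(x)=\pi_U(x)$, and $0$ is the only minimizer of $G_x$.
- If $n\in\mathcal L$, then $\pi_\rho(x)>\pi_U(x)$. Hence $G_x(e)>\pi_U(x)$ for every $e$, and so $R_\infty(x)>\pi_U(x)$. Also $G_x'(0)=\frac12(\pi_\rho'(x)-x+1)\ne0$, so $0$ is not a minimizer.

By Lemma 2.1, conditions (a) and (b) are equivalent.

The positions $\hat\beta_0^T$ minimize convex functions of $b$ which, by Proposition 3.3(iii), converge pointwise to $G_x(\gamma(b-x/2))$. By convexity the convergence is locally uniform. So the positions converge to $x/2$ if this is the only minimizer of the limit, and they cannot converge to $x/2$ if it is not a minimizer. Thus (a) and (c) are equivalent.

Finally, let $e^*$ minimize $G_x$. For every $h$,
$$R_\infty(x+h)\le\tfrac12\pi_\rho(x+e^*)+\tfrac12\pi_U(x-e^*+2h),$$
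with equality at $h=0$. The left side is convex in $h$ and the right side is differentiable. Hence $R_\infty'(x)$ exists and equals $\pi_U'(x-e^*)$, which is $x-1$ exactly when $e^*=0$.

By (2.2), $-y_{\hat Q_T}$ is a subgradient of the convex function $R_T$ at $x$. Since $R_T\to R_\infty$ pointwise, $-y_{\hat Q_T}\to R_\infty'(x)$. Thus (a) and (d) are equivalent. ∎

COROLLARY 3.9. *There are a Markov market with at most three successors for each price, and a call option in it, such that no algorithm decides, given rational $x,\varepsilon>0$, whether $R_T(x)\le\varepsilon$ for every $T$. The set of pairs $(x,\varepsilon)$ for which the bound fails is a complete recursively enumerable set. The first maturity at which it fails is not bounded by any computable function of $(x,\varepsilon)$. The same statements hold for $R_T^+$.*

*Proof.* The set in question is recursively enumerable, because each $R_T(x)$ is a computable rational number. Let $\mathcal L$ be the halting set. By Theorem 3.8, the map $n\mapsto(x_n,\frac12(1-x_n)^2)$ reduces $\mathcal L$ to this set. A computable bound on the first failing maturity would make the set decidable. Finally, $R_T^+=R_T$ on $[0,\infty)$ by Proposition 3.3(ii). ∎

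REMARK 3.10. When $S$ is a $P$-martingale, Lemma 2.1 allows $R_\infty(x)$ to be computed to any prescribed accuracy. The question can then be settled whenever $R_\infty(x)\ne\varepsilon$. What cannot be recognized in general is that the bound is met exactly.

**3.4. The binomial case.** The number three in Corollary 3.9 cannot be lowered for the unconstrained problem. In the next statement $P$ need not be a martingale measure.

PROPOSITION 3.11. *There is an algorithm which, given a Markov market with at most two successors for each price, a rational strike, and rational $x,\varepsilon>0$, decides whether $R_T(x)\le\varepsilon$ for every $T$.*

*Proof.* The martingale measure $Q$ is unique. It is Markov, with a rational transition matrix $q$ having the same positive entries as $p$. Give the transition $s\to s'$ the weight $p(s,s')/q(s,s')$, and let $y_T$ be the least product of weights along a path of length $T$ from $S_0$. By (2.2),
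$$R_T(x)=y_T(V_T^*-x)^+,\qquad V_T^*=E^Q(H_T).$$

Every price has an outgoing transition of weight at most $1$, so $y_T$ is nonincreasing. By Jensen's inequality, $V_T^*$ increases to a limit $V$. This limit is rational, and it is computed from the linear system for the absorption probabilities under $Q$. Let $N$ be the number of prices, and inspect the simple cycles reachable from $S_0$.

If one of them has product less than $1$, then $y_T\to0$. It then suffices to check the maturities up to the first $T$ with $y_TV\le\varepsilon$.

Otherwise, deleting cycles from a path does not increase its product, so $y_T=y_N$ for all $T\ge N$. In this case
$$\sup_TR_T(x)=\max\{R_1(x),\dots,R_N(x),\,y_N(V-x)^+\},$$
which is a computable rational number. ∎
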